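# A Sharp Initialization Condition for the Deep Inverse Prior Trained with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buskulic, Fadili and Quéau proved that a Deep Inverse Prior trained with viscous and Hessian-driven damping reaches zero loss at an accelerated exponential rate. Their condition on the initialization deteriorates polynomially with the conditioning of the forward operator, and is stronger than the one known for gradient flow. We show that, with a suitable initial velocity, it suffices that the first Gauss–Newton step be shorter than the radius of the linear regime by a factor of order $\Lambda$. This factor is at most doubly logarithmic in the condition number and at most logarithmic in the rank. The condition is new for gradient flow as well. For every operator whose spectrum spans sufficiently many scales, we construct a smooth generator showing that the factor $\Lambda$ is necessary. We also obtain an early-stopping guarantee under a condition independent of the noise, and a recovery bound without restricted injectivity. Under the same condition, a restarted inertial algorithm attains the optimal accelerated linear rate.

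**Keywords:** Deep Inverse Prior, inverse problems, momentum, Hessian damping, lazy training, quadratic variation.

## 1 Introduction

### 1.1 Motivation

We want to recover a signal $\bar x\in\mathbb R^n$ from
$$y=A\bar x+\varepsilon\in\mathbb R^m,$$
where $A\neq0$ is a linear operator and $\varepsilon$ is noise. As in [6], we assume $y\in\operatorname{ran}A$. The Deep Image/Inverse Prior (DIP) [20] represents the signal as the output of an untrained network and fits the weights to $y$.

Buskulic, Fadili and Quéau analyzed this method for gradient flow [5] and for an inertial system [6]. Both guarantees assume $R'<R$. Here $R$ is a radius within which the Jacobian of the network changes little, and $R'$ bounds the length of the trajectory. This length bound blows up polynomially as $A$ becomes ill-conditioned, which is the regime where inertia is meant to help. Two questions are left open in [6]: whether acceleration is possible without a stronger condition than for gradient flow, and whether the non-accelerated rate obtained in discrete time can be improved.

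We determine how the condition has to depend on $A$. For this we control the quadratic variation of the trajectory, which can be much smaller than its length suggests.

### 1.2 Problem statement

The input of the network is fixed, so we regard the network as a generator $g:\mathbb R^p\to\mathbb R^n$ of its parameters. Throughout, $g$ is $\mathcal C^1$, its Jacobian $J$ is locally Lipschitz, and $J_0=J(\theta_0)$ has rank $n$. The fully connected networks of [6] have this regularity. The loss is
$$f(\theta)=\tfrac12\|Ag(\theta)-y\|^2,$$
and it is minimized by the system of Alvarez, Attouch, Bolte and Redont [1]:
$$\ddot\theta+\alpha\dot\theta+\beta\frac{d}{dt}\nabla f(\theta)+\nabla f(\theta)=0,\qquad \theta(0)=\theta_0,\quad \dot\theta(0)=v_0-\beta\nabla f(\theta_0).\tag{DIN}$$
In [6] the system starts from rest, that is, $v_0=\beta\nabla f(\theta_0)$. We allow a general $v_0$, and our guarantees are strongest for $v_0=0$.

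### 1.3 General notations

Norms are Euclidean or spectral, and $\mathbb B(\theta,\varrho)$ is a closed ball. We write $M^\dagger$ for the pseudo-inverse of $M$, and $\kappa(M)$ for the ratio of its extreme nonzero singular values. The smallest nonzero singular values of $J_0$ and $A$ are $\sigma_0$ and $\sigma_A$. We set
$$\sigma=\sigma_0\sigma_A,\quad x_0=g(\theta_0),\quad x(t)=g(\theta(t)),\quad y(t)=Ax(t),\quad \bar y=A\bar x.$$
A radius $R>0$ is *admissible* if $2R\operatorname{Lip}_{\mathbb B(\theta_0,R)}(J)\le\sigma_0$. The radius used in [5, 6] is the case of equality.

For $z\in\operatorname{ran}A$, let $d(z)=\|(AJ_0)^\dagger(Ax_0-z)\|$. This is the length of the Gauss–Newton step at $\theta_0$ for the equation $Ag(\theta)=z$. Since it is the norm of a minimum-norm solution,
$$d(Ax)\le\frac{\|x_0-x\|}{\sigma_0}\quad\text{for all }x\in\mathbb R^n,\qquad d(y)\le\frac{\|Ax_0-y\|}{\sigma}.\tag{1}$$
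Let $N(M)$ be the least number of intervals $[c,2c]$ that cover the nonzero singular values of $M$. We put
$$\Lambda=1+\log N(AJ_0)\ \le\ 1+\log\min\big\{\operatorname{rank}A,\ 1+\log_2(\kappa(J_0)\kappa(A))\big\}.$$
The letter $C$ denotes absolute constants that may change from line to line. They are not optimized.

### 1.4 Contributions

Up to absolute constants, convergence to zero loss holds when $R$ exceeds the following values of $R'$.

| Dynamics | $R'$ |
|---|---|
| (DIN) from rest [6] | $\kappa(J_0)\kappa(A)\max(\sigma,\sigma^{-2})\,\lVert Ax_0-y\rVert$ |
| Gradient flow [5] | $\sigma^{-1}\lVert Ax_0-y\rVert$ |
| (DIN) with $v_0=0$, and gradient flow (Theorem 2) | $\Lambda\,d(y)$ |

For example, take noiseless data with $\|A\|$, $\sigma_0$, $\|J_0\|$, $\|x_0-\bar x\|$ and $\|Ax_0-y\|$ of order one. The first two entries are then of order $\kappa(A)^3$ and $\kappa(A)$, and the third is $O(\log\log\kappa(A))$.

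Theorem 3 shows that $\Lambda$ cannot be replaced by a quantity of smaller order. Proposition 4 shows that the start from rest does require a polynomial condition. For two-layer networks, Corollary 5 removes every power of $\kappa(A)$ from the width. Theorem 11 gives an inertial algorithm that needs $O(\kappa(J_0)\kappa(A))$ gradients to halve the loss, under the same initialization condition.

## 2 Prior Work

**Training near the initialization.** Analyses of lazy training [7, 17] bound the length of the trajectory through a Polyak–Łojasiewicz (PL) inequality, and [5, 6] follow this approach. For convex quadratics, Gupta, Balakrishnan and Ramdas [10] showed that the length of the gradient flow exceeds the initial distance by a factor at most of order $\sqrt{\log\kappa}$. Conditions on the length of the first step are classical for Gauss–Newton methods [8], whose complexity is studied in [24]. Those methods solve linearized problems and are insensitive to the scaling of the equations. We borrow their affine covariant normalization.

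**Inertia without convexity.** The closest work after [6] is that of Apidopoulos, Mavrogeorgou and Tsironis [2]. They obtain the optimal exponent for (DIN) under a PL inequality, from a time after which the trajectory stays where the inequality holds. We use their Lyapunov function, and our task is to show that the trajectory stays in such a region from the start. In discrete time, the PL inequality alone does not permit acceleration [25]. Acceleration is known locally [13], under an aiming condition [12], and for very wide ReLU networks [15, 21]. Our algorithm combines frictionless motion with velocity resets [19, 22] and restarts based on a known optimal value [18].

**Tools.** We use the convexity of the loss in the output of the network, in the spirit of hidden convexity [9]. Comparing a trajectory with its own later points goes back to Bruck's theorem on even convex functions [4]. The logarithm comes from Young's point-removal argument [23]. The counterexample uses the logarithmic growth of the triangular part of the Hilbert matrix [14], and a drift by swept area as in Brockett's nonholonomic integrator [3].

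## 3 Continuous-time Setting

In this section
$$\alpha=\sigma,\qquad \frac1{2\alpha}\le\beta\le\frac1\alpha,\qquad \gamma=2(1-\alpha\beta)\in[0,1].$$
The tuning of [6] is $\gamma=1$. When $\gamma=0$ we require $v_0=0$, and the trajectory is then the gradient flow run at speed $\beta$.

### 3.1 Well-Posedness

With $v=\dot\theta+\beta\nabla f(\theta)$, we read (DIN) as
$$\dot\theta=v-\beta\nabla f(\theta),\qquad \dot v=-\alpha v-\tfrac\gamma2\nabla f(\theta),\qquad v(0)=v_0.\tag{2}$$
Let $V=f(\theta)+\|v\|^2/\gamma$. If $\gamma=0$, then $v\equiv0$ and the last term is taken to be $0$.

**Proposition 1.** *System (2) has a unique global solution. It satisfies*
$$\dot V=-\beta\|\nabla f(\theta)\|^2-2\alpha\|v\|^2/\gamma,\qquad \|\dot\theta\|^2\le-2\dot V/\alpha,\tag{3}$$
$$\|v(t)\|\le\|v_0\|+2\gamma\alpha\sup_{t'\le t}\|\theta(t')-\theta_0\|.\tag{4}$$

*Proof.* The vector field is locally Lipschitz. Differentiating $V$ gives the identity in (3), and the inequality follows from $\|\dot\theta\|^2\le2\|v\|^2+2\beta^2\|\nabla f\|^2$. Hence $v$ is bounded and $\dot\theta\in L^2$, which excludes blow-up. Eliminating $\nabla f$ from (2) gives
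$$v(t)=e^{-t/\beta}v_0+\frac{\gamma}{2\beta}\int_0^te^{-(t-t')/\beta}\dot\theta(t')\,dt'.\tag{5}$$
After integration by parts, the integral has norm at most $2\sup_{t'\le t}\|\theta(t')-\theta_0\|$. This proves (4). ∎

### 3.2 Convergence and Recovery Guarantees

Let $A^\sharp=J_0(AJ_0)^\dagger$ and $P=I-A^\sharp A$. The matrix $P$ is a projector onto $\ker A$, and $\|A^\sharp\|\le\kappa(J_0)/\sigma_A$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $R$ be admissible, and let $D>0$ satisfy $\|v_0\|\le\sqrt\gamma\,\alpha D$ and*
$$R':=C_0\Lambda D\le R.\tag{6}$$

*(i) If $d(y)\le D$, the trajectory stays in $\mathbb B(\theta_0,CD)$ and converges to a global minimizer $\theta_\infty$. With $\lambda=2\alpha^2\beta(1-CD/R)\ge3\sigma/4$,*
$$f(\theta(t))\le V(0)\,e^{-\lambda t},\qquad \|\theta(t)-\theta_\infty\|\le CD\,e^{-\lambda t/2}.$$

*(ii) If $d(\bar y)\le D$ and $\varepsilon\ne0$, let $t_\varepsilon$ be the first time at which $\|y(t)-y\|\le8\|\varepsilon\|$. The trajectory stays in $\mathbb B(\theta_0,CD)$ up to that time, and*
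$$\|y(t_\varepsilon)-\bar y\|\le9\|\varepsilon\|,\qquad t_\varepsilon\le\frac C\sigma\log\Big(1+\frac{\sigma^2D^2}{\|\varepsilon\|^2}\Big).$$

*(iii) For all $t\ge0$ in case (i), and all $t\le t_\varepsilon$ in case (ii),*
$$\|x(t)-\bar x\|\le\|A^\sharp\|\Big(\sqrt{2f(\theta(t))}+\|\varepsilon\|\Big)+\|P(x_0-\bar x)\|+C\|J_0\|\Big(\frac{\Lambda D^2}R+\frac{\|v_0\|}\alpha\Big).\tag{7}$$

*Proof.* See Section 3.5.2.

**Theorem 3.** *There are absolute constants $N_0$ and $C_1$ with the following property. Let $A$ be any matrix with $N(A)\ge N_0$, and let $y=0$. There exist a $\mathcal C^\infty$ generator $g:\mathbb R^{n+1}\to\mathbb R^n$, a point $\theta_0$ and an admissible radius $R$ such that:*

*(i) the singular values of $J_0$ lie in $[1/2,2]$, and $f$ vanishes at a point at distance $1$ from $\theta_0$;*

*(ii) $\Lambda\,d(y)\le C_1R$;*

*(iii) for every $\beta\in[1/(2\alpha),1/\alpha]$, the trajectory with $v_0=0$ satisfies $\liminf_{t\to\infty}f(\theta(t))>0$.*

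*Proof.* See Section 3.5.3.

### 3.3 Discussion and consequences

**The initialization condition.** For $v_0=0$, Theorems 2 and 3 place the threshold for guaranteed convergence at $d(y)/R\asymp1/\Lambda$. This is sharpness over smooth generators: the counterexample is not a fully connected network, and a particular architecture may behave better.

If $d(y)$ is as large as $\|Ax_0-y\|/\sigma$, the factor $\Lambda$ is not needed. Indeed, Lemma 9 alone gives convergence when $16\sqrt{V(0)}/\sigma<R$. Up to an absolute constant, the condition of [6] implies this one.

**Initial velocity and rate.** For $v_0=0$, the prefactor in Theorem 2(i) is $f(\theta_0)$, whereas in [6] it is larger by a factor of order $\kappa(J_0)^2\kappa(A)^2$. The exponent exceeds the value $\sigma/2$ of [6]. It tends to the optimal value $2\sigma$ of [2] as $\alpha\beta\to1$ and $D/R\to0$. Continuous-time exponents depend on the time scale, so computational cost is treated separately in Section 4.

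For the start from rest with $\gamma=1$, Theorem 2 requires $D\ge\|\nabla f(\theta_0)\|/(2\sigma^2)$. In the next example this quantity has order $\kappa(A)^2$, and the requirement is necessary up to a logarithm.

**Proposition 4.** *Let $\kappa$ be large, $A=\operatorname{diag}(\kappa,1)$, $R=\kappa^2/(160\log\kappa)$, $g(a,z)=(a-z^2/(4R),z)$, $\theta_0=(1,0)$ and $y=(0,1)$. Then $R$ is admissible, $d(y)=\sqrt2$ and $\Lambda\le2$. The trajectory with $\beta=1/(2\alpha)$ and $\dot\theta(0)=0$ leaves $\mathbb B(\theta_0,R)$.*

*Proof.* See Section 3.5.4.

**Early stopping.** Fitting the noise can make $d(y)$ large. Part (ii) avoids this quantity. By (1), for $v_0=0$ it applies whenever $C_0\Lambda\|x_0-\bar x\|\le\sigma_0R$. This condition does not involve the noise, and it involves $A$ only through $\Lambda\le1+\log m$.

**Signal recovery.** Bound (7) needs no restricted injectivity. The term $\|P(x_0-\bar x)\|$ is the error of the minimum-norm noiseless solution for the linearized network. The last term bounds the drift along $\ker A$ caused by the nonlinearity and by $v_0$.

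### 3.4 Wide Two-Layer DIP Network

Consider $g(\theta)=k^{-1/2}\mathbf V\phi(\mathbf Wu)$ with $\theta=(\mathbf W,\mathbf V)$ and $k$ hidden neurons, under the assumptions of [6]:

- $\phi\not\equiv0$, and $\phi'$ is bounded by $B$ and $B$-Lipschitz;
- $u$ is uniform on the unit sphere, and $\mathbf W(0)$ has iid standard Gaussian entries;
- $\mathbf V(0)$ has independent centered entries of variance one, bounded by $B'$;
- $u$, $\mathbf W(0)$ and $\mathbf V(0)$ are independent.

**Corollary 5.** *There is $C'$, depending only on $\phi$ and $B'$, such that if*
$$k\ge C'\,(1+\log N(A))^4\,(n+\|\bar x\|^2)^2,$$
*then with probability at least $1-5e^{-(n-1)}-2/n$, condition (6) holds for some admissible $R$ and some $D\ge d(\bar y)$. With $A^\dagger y$ in place of $\bar x$, the same is true for some $D\ge d(y)$.*

For $\|A\|=1$, the width required in [6] is at least of order $\kappa(A)^{12}n^3$.

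*Proof.* Implicit constants here depend on $\phi$ and $B'$. It is shown in [6, Section 3.5.2] that if $k/\log k\gtrsim n\log n$, then with the stated probability $\sigma_0\gtrsim1$, $\|J_0\|\lesssim1$ and $\|x_0\|\lesssim\sqrt n$. On this event $\Lambda\lesssim1+\log N(A)$, and (1) lets us take $D\asymp\sqrt n+\|\bar x\|$.

The Jacobian maps $(\dot{\mathbf W},\dot{\mathbf V})$ to
$$k^{-1/2}\big(\dot{\mathbf V}\phi(\mathbf Wu)+\mathbf V\operatorname{diag}(\phi'(\mathbf Wu))\dot{\mathbf W}u\big).$$
On $\mathbb B(\theta_0,R)$ the columns of $\mathbf V$ have norm at most $B'\sqrt n+R$, so $\operatorname{Lip}(J)\le Bk^{-1/2}(2+B'\sqrt n+R)$ there. Hence $R=C_0\Lambda D$ is admissible once $k\gtrsim R^2(n+R^2)$. The second claim is proved in the same way. ∎

### 3.5 Proofs

#### 3.5.1 A confinement lemma

The constant $C_0$ is chosen last, and no constant $C$ depends on it. Fix $y^\circ\in\{y,\bar y\}$ with $d(y^\circ)\le D$, and put $\nu=\|y-y^\circ\|$. Let $AJ_0=U\Sigma W^\top$ be the compact singular value decomposition. Then $\operatorname{ran}U=\operatorname{ran}A$, and the diagonal entries $\Sigma_i$ are at least $\sigma$. Define
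$$h(\theta)=\Sigma^{-1}U^\top(Ag(\theta)-y^\circ),\qquad r(\theta)=U^\top(Ag(\theta)-y),$$
and let $H$ be the Jacobian of $h$. Then $r-\Sigma h$ is a constant vector of norm $\nu$, and
$$f=\tfrac12\|r\|^2,\qquad \nabla f=H^\top\Sigma r,\qquad H(\theta_0)=W^\top,\qquad \|h(\theta_0)\|\le D.$$
Since $J_0J_0^\dagger=I$, the matrix $\Sigma^{-1}U^\top A=W^\top J_0^\dagger$ has norm at most $1/\sigma_0$. Therefore $H$ is $1/(2R)$-Lipschitz on $\mathbb B(\theta_0,R)$. On this ball, the singular values of $H(\theta)$ lie within $\|\theta-\theta_0\|/(2R)\le1/2$ of $1$.

Put $\mathcal B=\mathbb B(\theta_0,15D)$ and $\delta=105D/R$. By (6), $\delta\Lambda\le105/C_0$ is as small as we wish. For $\theta,\zeta\in\mathcal B$ let
$$\rho_\zeta(\theta)=H(\theta)^\dagger\big(h(\zeta)-h(\theta)-H(\theta)(\zeta-\theta)\big).$$
Because $H(\theta)(\theta-\zeta-\rho_\zeta(\theta))=h(\theta)-h(\zeta)$, we have the identity
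$$\langle\nabla f(\theta),\,\theta-\zeta-\rho_\zeta(\theta)\rangle=\langle r(\theta),\,r(\theta)-r(\zeta)\rangle.\tag{8}$$

**Lemma 6.**

*(i) The map $\rho_\zeta$ is $\delta$-Lipschitz on $\mathcal B$, and $\|\rho_\zeta(\theta)\|\le\|\theta-\zeta\|^2/(2R)\le\delta\|\theta-\zeta\|$.*

*(ii) If $\|\theta-\theta_0\|\le5D$ and $\|x-h(\theta)\|\le5D$, there is $\zeta\in\mathcal B$ with $h(\zeta)=x$ and $\|\zeta-\theta\|\le2\|x-h(\theta)\|$.*

*(iii) For a unit vector $e\in\ker W^\top$, the field $F_e=H^\dagger He$ is $7/R$-Lipschitz on $\mathbb B(\theta_0,R)$. It vanishes at $\theta_0$, and $\langle F_e,\nabla f\rangle=\langle e,\nabla f\rangle$.*

*Proof.* For matrices of full row rank,
$$H'^\dagger-H^\dagger=H'^\dagger(H-H')H^\dagger+(I-H'^\dagger H')(H'-H)^\top(HH^\top)^{-1}.$$
So $H^\dagger$, which is bounded by $2$, is $4/R$-Lipschitz on $\mathbb B(\theta_0,R)$. This gives (iii), since $\nabla f\in\operatorname{ran}H^\top$.

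Write $\rho_\zeta=H^\dagger E$. Then $\|E(\theta)\|\le\|\theta-\zeta\|^2/(4R)$, and
$$E(\theta)-E(\theta')=\big[h(\theta')-h(\theta)-H(\theta)(\theta'-\theta)\big]+(H(\theta')-H(\theta))(\zeta-\theta').$$
With $\varrho=15D$, the map $E$ is thus bounded by $\varrho^2/R$ and $3\varrho/(2R)$-Lipschitz on $\mathcal B$. Hence $\operatorname{Lip}(\rho_\zeta)\le3\varrho/R+4\varrho^2/R^2\le\delta$, which proves (i).

For (ii), solve $\dot\zeta=H(\zeta)^\dagger(x-h(\theta))$ on $[0,1]$ with $\zeta(0)=\theta$. ∎

We cut a trajectory into pieces on which the loss drops by ten percent. The next definition lists the properties of these pieces that we need.

**Definition 7.** For $\vartheta,\vartheta^+,\zeta\in\mathcal B$, put
$$\mathcal G(\zeta)=\tfrac12\|\vartheta-\zeta\|^2-\tfrac12\|\vartheta^+-\zeta\|^2+\langle\rho_\zeta(\vartheta),\vartheta^+-\vartheta\rangle.$$
The triple $(\vartheta,\vartheta^+,a)$ is a *stage* if:

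- (S1) $\|\vartheta^+-\vartheta\|\le a$ and $\|r(\vartheta^+)\|\le2\|r(\vartheta)\|$;
- (S2) $\mathcal G(\zeta)\le16a^2$ for all $\zeta\in\mathcal B$ with $\|r(\zeta)\|\le2\|r(\vartheta)\|$;
- (S3) $\mathcal G(\zeta)\ge a^2/16$ for all $\zeta\in\mathcal B$ with $\|r(\zeta)\|\le\|r(\vartheta)\|/4$.

Stages $(\vartheta_j,\vartheta_{j+1},a_j)$, $0\le j<K$, form a *chain* if $\vartheta_0=\theta_0$, $\|r(\vartheta_j)\|>8\nu$ for $j<K$, and $f(\vartheta_{j+1})\le0.9f(\vartheta_j)$ for $j<K-1$.

**Lemma 8.** *Under (6), every chain satisfies:*

*(i) $\|\vartheta_j-\theta_0\|\le5D$ and $\|h(\vartheta_j)\|\le5D$ for $j\le K$;*

*(ii) $\sum_ja_j^2\le96D^2$ and $a_j\le40\|r(\vartheta_j)\|/\sigma$;*

*(iii) $\big|\sum_j\langle F(\vartheta_j),\vartheta_{j+1}-\vartheta_j\rangle\big|\le C\Lambda D^2\operatorname{Lip}(F)$ for every Lipschitz field $F$ on $\mathcal B$ with $F(\theta_0)=0$.*

*Proof.* We use induction on $K$. The case $K=0$ is trivial, so we may assume (i) for $j<K$. Write $N=N(AJ_0)$, $r_j=\|r(\vartheta_j)\|$ and $\Delta_j=\vartheta_{j+1}-\vartheta_j$.

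**Step 1: length.** Fix $j<K$. Let $x$ be obtained from $h(\vartheta_j)$ by setting to zero each coordinate $i$ with $\Sigma_i>r_j/(40D)$. Lemma 6(ii) gives $\zeta\in\mathcal B$ with $h(\zeta)=x$, and
$$\|r(\zeta)\|\le\|\Sigma x\|+\nu\le r_j/4.$$
In particular, at least one $\Sigma_i$ exceeds $r_j/(40D)$. Let $\varsigma_j$ be the smallest of these. Then
$$\|\zeta-\vartheta_j\|\le2\|\Sigma h(\vartheta_j)\|/\varsigma_j\le\tfrac94\,r_j/\varsigma_j.$$
By (S3) and (S1),
$$a_j^2/16\le\langle\Delta_j,\ \zeta-\vartheta_j+\rho_\zeta(\vartheta_j)\rangle\le(1+\delta)\,a_j\|\zeta-\vartheta_j\|.$$
Thus $a_j\le40r_j/\varsigma_j$, which gives the second part of (ii).

The indices with $\varsigma_j$ in a given interval $[c,2c]$ have $r_j<80cD$ and $a_j\le40r_j/c$. As $r_j$ decreases geometrically, they contribute at most $CD$ to $\sum a_j$. Hence
$$\sum_ja_j\le CND.\tag{9}$$

**Step 2: Young's estimate.** For $i<l\le K$, put $\ell_{il}=\sum_{i\le j<l}a_j$. Let $\omega_{il}$ be the maximum of $\sum_q\|\vartheta_{j_{q+1}}-\vartheta_{j_q}\|^2$ over all subdivisions $i=j_0<j_1<\dots$ ending at $l$. We claim that every Lipschitz field $F$ satisfies
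$$\Big|\sum_{i\le j<l}\langle F(\vartheta_j),\Delta_j\rangle-\langle F(\vartheta_i),\vartheta_l-\vartheta_i\rangle\Big|\le\operatorname{Lip}(F)\Big(2\Lambda\,\omega_{il}+\frac{\ell_{il}^2}{N^2}\Big).\tag{10}$$
Consider a subdivision with $k\ge1$ interior points, whose increments have norms $d_0,\dots,d_k$. Removing its $q$-th interior point changes the associated left Riemann sum by at most $\operatorname{Lip}(F)d_{q-1}d_q$. Since $\sum_qd_{q-1}d_q\le\omega_{il}$ and $\sum_q\sqrt{d_{q-1}d_q}\le\ell_{il}$, the smallest of these products is at most $\min(\omega_{il}/k,\ \ell_{il}^2/k^2)$.

Start from the full subdivision and remove the interior points one at a time in this way. Use the first bound for $k\le N^2$ and the second for $k>N^2$. Summing gives (10).

**Step 3: quadratic variation.** Let $S=\sum_ja_j^2$ and $\omega=\omega_{0K}$. The point $\zeta=\vartheta_l$ is allowed in (S2) for every $j<l$. Sum (S2) over $i\le j<l$ and apply (10) to $\rho_\zeta$. Since $|\langle\rho_\zeta(\vartheta_i),\vartheta_l-\vartheta_i\rangle|\le\delta\omega_{il}$, we get
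$$\tfrac12\|\vartheta_i-\vartheta_l\|^2\le16\sum_{i\le j<l}a_j^2+3\delta\Lambda\,\omega_{il}+\delta\,\ell_{il}^2/N^2.$$
Both $\omega_{il}$ and $\ell_{il}^2$ are superadditive over adjacent intervals. Summing over a subdivision that attains $\omega$, and using (9), gives $\omega/2\le16S+3\delta\Lambda\omega+C\delta D^2$. For large $C_0$ it follows that
$$\omega\le64S+D^2.\tag{11}$$

**Step 4: distance to a solution.** By Lemma 6(ii), $h$ has a zero $\theta^\star$ with $\|\theta^\star-\theta_0\|\le2D$. Since $\|r(\theta^\star)\|=\nu$, this point is allowed in (S3) for every $j<K$. Summing (S3) and using (9)–(11),
$$\frac S{16}+\frac12\|\vartheta_K-\theta^\star\|^2\le2D^2+2\delta D\sqrt\omega+2\delta\Lambda\omega+C\delta D^2\le3D^2+\frac S{32}.$$
Thus $S\le96D^2$ and $\|\vartheta_K-\theta^\star\|\le3D$. As $h$ is $3/2$-Lipschitz, this proves (i) and (ii). Claim (iii) follows from (9)–(11). ∎

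#### 3.5.2 Proof of Theorem 2

The usual length estimate is enough once the loss is small. It does not require (6).

**Lemma 9.** *Suppose that $\theta$ stays in $\mathbb B(\theta_0,\varrho)$ on $[t,t']$, where $\varrho\le R/4$. Then $\dot V\le-2\alpha^2\beta(1-\varrho/R)V$ on this interval, and $\int_t^{t'}\|\dot\theta\|\le4\sqrt{V(t)}/\alpha$.*

*Proof.* On this ball, $\|\nabla f\|^2\ge2\alpha^2(1-\varrho/R)f$. With (3) and $\alpha\beta\le1$, this gives the first claim. In particular $-\dot V\ge3\alpha V/4$. Wherever $V>0$, (3) then yields
$$\|\dot\theta\|\le\sqrt{-2\dot V/\alpha}\le-\frac{2\dot V}{\alpha\sqrt V}.$$
Integrate, noting that the trajectory is constant once $V=0$. ∎

**Step 1: large residual.** Let $t_1\in[0,\infty]$ be the first time at which either $\|r\|\le\max(8\nu,100\alpha D)$ or $\|\theta-\theta_0\|=6D$. Before $t_1$, inequality (4) gives $\|v\|\le13\sqrt\gamma\,\alpha D$, while $\beta\|\nabla f\|\ge\frac7{16}\|r\|\ge2\|v\|$. Consequently,
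$$\dot f\le-\tfrac12\beta\|\nabla f\|^2,\qquad \|\dot\theta\|^2\le\tfrac94\beta^2\|\nabla f\|^2\le-\tfrac92\beta\dot f.$$

Fix a finite $t\le t_1$. Cut $[0,t]$ each time $f$ has been multiplied by $0.9$, which produces finitely many pieces. Consider a piece of duration $T$ from $\vartheta$ to $\vartheta^+$, and put $a^2=\beta T\|r(\vartheta)\|^2$. By Cauchy–Schwarz its length is at most $a$, so (S1) holds. By (2) and (8),
$$\mathcal G(\zeta)=\beta\int\langle r,r-r(\zeta)\rangle-\int\langle v,\theta-\zeta-\rho_\zeta(\theta)\rangle-\int\langle\dot\theta,\rho_\zeta(\theta)-\rho_\zeta(\vartheta)\rangle.$$
In absolute value, the second term is at most $13\alpha D\cdot42D\cdot T\le0.11a^2$ and the third is at most $\delta a^2$. The first term is at most $3a^2$ in the situation of (S2), and at least $0.65a^2$ in that of (S3). The pieces therefore form a chain.

Lemma 8 gives $\|\theta(t)-\theta_0\|\le5D$ and $\beta t\|r(\theta(t))\|^2\le96D^2$. So $t_1$ is finite, it is determined by the residual, and
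$$t_1\le C\min\big(1/\alpha,\ \alpha D^2/\nu^2\big).\tag{12}$$

**Step 2: small residual.** If $8\nu\ge100\alpha D$, we are in case (ii) and $t_\varepsilon=t_1$. The bound on $t_\varepsilon$ follows from (12), because $\alpha D/\nu\le1$.

Suppose now that $8\nu<100\alpha D$, which includes case (i). Then $V(t_1)\le C\alpha^2D^2$. By Lemma 9, the length travelled after $t_1$ and before leaving $\mathbb B(\theta_0,R/4)$ is at most $CD$. For large $C_0$, the trajectory thus stays in $\mathbb B(\theta_0,CD)$ forever and converges.

Apply Lemma 9 with $\varrho=CD$. It gives $V(t)\le V(0)e^{-\lambda t}$ for all $t$. Since $\lambda t_1\le C$, it also gives, for $t\ge t_1$,
$$V(t)\le C\alpha^2D^2e^{-\lambda t},\qquad \|\theta(t)-\theta_\infty\|\le CDe^{-\lambda t/2}.\tag{13}$$
The last bound is immediate for $t\le t_1$, so (i) is proved. The remaining part of (ii) follows from (12) and (13), since now $\alpha D/\nu\ge0.08$.

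**Step 3: recovery.** Let $e\in\ker W^\top$ be a unit vector. By Lemma 6(iii),
$$X(t):=\beta\int_0^t\langle e,\nabla f\rangle=\int_0^t\langle F_e(\theta),v-\dot\theta\rangle.$$
For the times considered, $\|F_e(\theta)\|\le CD/R$. Steps 1 and 2 show that $\int\|v\|\le CD$ and that the length after $t_1$ is at most $CD$. On each stage before $t_1$, the integral of $\langle F_e(\theta),\dot\theta\rangle$ differs from $\langle F_e(\vartheta_j),\Delta_j\rangle$ by at most $7a_j^2/R$. Lemma 8 therefore gives $|X|\le C\Lambda D^2/R$.

By (2), the function $Y(t)=\int_0^t\langle e,v\rangle$ solves $\dot Y+\alpha Y=\langle e,v_0\rangle-\gamma X/(2\beta)$. Hence $|Y|\le\|v_0\|/\alpha+\sup|X|$. Since $\langle e,\theta-\theta_0\rangle=Y-X$,
$$\|(I-WW^\top)(\theta(t)-\theta_0)\|\le C\Lambda D^2/R+\|v_0\|/\alpha.\tag{14}$$
Finally,
$$x(t)-\bar x=A^\sharp(y(t)-\bar y)+P(x_0-\bar x)+P(x(t)-x_0).$$
We have $PJ_0=J_0(I-WW^\top)$, and so $\|P\|\le\|J_0\|/\sigma_0$. Moreover, $\|x(t)-x_0-J_0(\theta(t)-\theta_0)\|\le C\sigma_0D^2/R$. Together with (14), this proves (7). ∎

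#### 3.5.3 Proof of Theorem 3

When $M$ coordinates relax one after another, the trajectory sweeps an area of order $\log M$ for a suitable bounded antisymmetric form. We turn this area into a larger residual in a slower block of coordinates, and repeat until the trajectory reaches a spurious minimum.

Let $M=\lfloor\sqrt{N(A)}\rfloor$, $L=\log M$ and $b=M^{-1/2}(1,\dots,1)\in\mathbb R^M$. Let $S$ be the antisymmetric matrix with $S_{il}=1/(i-l)$ for $i\ne l$. Hilbert's inequality [11] states that $\|S\|\le\pi$.

**Lemma 10.** *Let $L\ge2$ and $G=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$ with $\lambda_i\ge3\lambda_{i+1}>0$. Let $Q$ be the symmetric bilinear form with*
$$Q(x,x)=-\langle Sx,Gx\rangle=\sum_{i<l}\frac{\lambda_i-\lambda_l}{l-i}\,x_ix_l.$$

*(i) The function $Q(e^{-tG}b,e^{-tG}b)$ is a positive combination of exponentials with decay rates at least $2\lambda_M$. Its integral $\Gamma$ over $[0,\infty)$ is at least $L/4$.*

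*(ii) For $\mathcal C^1$ paths on $[t',t'']$, put $[x]=\|x(t')\|+\int_{t'}^{t''}\|\dot x+Gx\|$. Then $\int_{t'}^{t''}|Q(x,\tilde x)|\le(1+L)\,[x]\,[\tilde x]$.*

*Proof.* The first statement of (i) follows from the formula for $Q$. Moreover,
$$\Gamma=\frac1M\sum_{i<l}\frac{\lambda_i-\lambda_l}{(\lambda_i+\lambda_l)(l-i)}\ge\frac1{2M}\sum_{j=1}^{M-1}\frac{M-j}j\ge\frac{L-1}2.$$
By Duhamel's formula, $x$ is a superposition of paths $\mathbf 1_{t\ge s}e^{-(t-s)G}c$ with total mass $[x]$. For two such paths, with vectors $c$ and $\tilde c$ and any starting times, the integral of $|Q|$ is at most
$$\frac12\sum_{i\ne l}\frac{|c_i||\tilde c_l|}{|i-l|}\le(1+L)\|c\|\|\tilde c\|$$
by Schur's test. Bilinearity gives (ii). ∎

**Step 1: construction.** Let $\xi\ge2$ be an absolute constant to be fixed below. No constant $C$ depends on $\xi$, and $N_0$ is chosen after $\xi$. Let $K$ be the least integer with $\xi^K\ge L$. Put $D_k=\xi^{k-1}$ and $Z=D_{K+1}\in[L,\xi L]$.

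After rotating the signal space, we may assume that $A^\top A$ is diagonal. A greedy covering gives at least $N(A)$ singular values, starting with $\sigma_A$, each more than twice the preceding one. Keep one in every $\lceil\log_2M\rceil$. For large $N_0$ we obtain $KM+2$ eigenvalues of $A^\top A$ which, in decreasing order, have successive ratios at least $M^2$ and end with $\sigma_A^2$. The first $KM$ form diagonal blocks $G_1,\dots,G_K$ of size $M$, and we call the next one $\lambda_*$.

Let $\mu_k$ be the smallest entry of $G_k$, and let $Q_k,\Gamma_k$ be given by Lemma 10. Put $\epsilon_k=\xi/(D_k\Gamma_k)$. Fix smooth functions $\chi,\psi$ such that:

- $\chi=1$ on $(-\infty,1/8]$ and $\chi=0$ on $[1/4,\infty)$;
- $\psi=0$ on $(-\infty,1/4]$, $\psi(1/2)=2$, $\psi\ge1$ on $[1/2,\infty)$, and $\psi=1$ on $[3/4,\infty)$.

Write $\theta=(u_1,\dots,u_K,z,w,\theta')$, with $u_k\in\mathbb R^M$ and $z,w\in\mathbb R$. Put $z_k=\langle b,u_{k+1}\rangle$ for $k<K$, and $z_K=z$. Let $O_k=\exp(\epsilon_kz_kS)$, which is orthogonal. The outputs of $g$ in the coordinates of $G_k$ and of $\lambda_*$ are
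$$x_k=O_ku_k,\qquad x_*=\chi(z/Z)\,w+Z\psi(z/Z),$$
and the remaining outputs are $\theta'$. Take $\theta_0=(b,0,\dots,0)$. Note that $f(0)=0$.

The matrix $J_0$ is within $\pi\epsilon_1\le1/2$ of a matrix with orthonormal rows. This proves (i). It also gives $d(y)\le2$ and $\Lambda\le1+\log(3N(A))\le3L$.

Let $R=c'L/\xi$, where $c'\le1/8$ is a small absolute constant. On $\mathbb B(\theta_0,R)$ we have $x_*=w$, and the second derivative of $g$ is bounded by
$$\sum_k\big(2\pi\epsilon_k+\pi^2\epsilon_k^2(R+1)\big)\le C\xi/L.$$
So $R$ is admissible, and (ii) holds with $C_1=6\xi/c'$.

**Step 2: a priori bounds.** Since $\chi\psi=0$, the variables $w$ and $\theta'$ remain zero. Rescale time by $\beta$, so that $\dot\theta=-\nabla f+\varphi$ with $\varphi=v/\beta$. Put $q_k=\epsilon_kQ_k(x_k,x_k)$ and $q_0=0$. Writing $\varphi_k,\varphi_z$ for the components of $\varphi$, we have
$$\begin{aligned}
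\dot x_k&=-G_kx_k+q_{k-1}O_kb+\epsilon_k\dot z_kSx_k+O_k\varphi_k,\\
\dot z_k&=q_k-\langle O_{k+1}b,G_{k+1}x_{k+1}\rangle+\langle b,\varphi_{k+1}\rangle\qquad(k<K),\\
\dot z&=q_K-\lambda_*Z\,(\psi\psi')(z/Z)+\varphi_z.
\end{aligned}\tag{15}$$
Let $T=(100\lambda_*\sup|\psi\psi'|)^{-1}$. Let $T'\le T$ be maximal such that
$$\int_0^{T'}|q_k|\le2D_{k+1}\quad(1\le k\le K),\qquad \int_0^{T'}\|\varphi\|\le1/M.\tag{16}$$
We work on $[0,T']$. As $S$ is antisymmetric,
$$\tfrac12\tfrac d{dt}\|x_k\|^2+\langle x_k,G_kx_k\rangle\le\|x_k\|\,(|q_{k-1}|+\|\varphi\|).$$
It follows that
$$\|x_k\|\le3D_k,\qquad \mu_k\int\|x_k\|\le3D_k,\qquad \int\langle x_k,G_kx_k\rangle\le9D_k^2.\tag{17}$$
Together with the last line of (15), this gives $|z_k|\le3D_{k+1}$ for all $k$, and $\|\theta-\theta_0\|\le7Z$. Since $\alpha^2\le4\lambda_*/M^2$, inequality (4) yields
$$\int\|\varphi\|\le CZ/M^2\le1/(2M),\qquad V-f\le C\lambda_*Z^2/M^2.\tag{18}$$

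Put $\iota=\xi^2/L$, so that $1/M\le\iota\le1$ and $\epsilon_kD_{k+1}\le4\iota$. Then $\|O_k-I\|\le C\iota$. By (15), $|\dot z_k|\le|q_k|+\|\varphi\|+C\mu_kD_{k+1}$, so (16) and (17) give $\int|\dot z_k|\|x_k\|\le CD_kD_{k+1}$. Hence
$$\int\|\dot x_k+G_kx_k-q_{k-1}b\|\le C\iota D_k.\tag{19}$$

**Step 3: amplification.** Let $t_0=0$ and $t_k=M/\mu_k$. Then $t_{k-1}\|G_k\|\le1/M$ and $t_K\le T/2$. For $t\ge t_{k-1}$ define
$$\hat x_k(t)=D_ke^{-(t-t_{k-1})G_k}b,\qquad \hat q_k=\epsilon_kQ_k(\hat x_k,\hat x_k),$$
and let $\hat q_k=0$ before $t_{k-1}$. By Lemma 10(i),
$$\hat q_k\ge0,\qquad \int_0^\infty\hat q_k=D_{k+1},\qquad \int_{t_k}^\infty\hat q_k\le D_{k+1}/M.\tag{20}$$
Put $\eta_k=D_{k+1}^{-1}\int_0^{T'}|q_k-\hat q_k|\le3$ and $\eta_0=0$. We claim that
$$\eta_k\le C_2(\eta_{k-1}+\iota)\tag{21}$$
for an absolute constant $C_2\ge1$ that does not depend on $\xi$.

Since $|q_k|\le9\pi\epsilon_kD_k^2\|G_k\|$, the times before $t_{k-1}$ contribute at most $C/M$ to $\eta_k$. We may thus assume $T'>t_{k-1}$. For $k\ge2$, (20) gives
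$$\Big|\int_0^{t_{k-1}}q_{k-1}-D_k\Big|+\int_{t_{k-1}}^{T'}|q_{k-1}|\le D_k(\eta_{k-1}+2/M).$$
Also $x_k(0)=0$ and $\int_0^{t_{k-1}}\|G_kx_k\|\le3D_k/M$. With (19), we obtain on $[t_{k-1},T']$
$$[x_k-\hat x_k]\le CD_k(\eta_{k-1}+\iota),\qquad [x_k+\hat x_k]\le CD_k.$$
For $k=1$, these bounds follow directly from (19) and $x_1(0)=b$. Now apply Lemma 10(ii) to $q_k-\hat q_k=\epsilon_kQ_k(x_k-\hat x_k,x_k+\hat x_k)$. Since $\epsilon_kD_k^2(1+L)\le CD_{k+1}$, this proves (21).

Take $\xi\ge4C_2^2$. For large $N_0$,
$$\eta_k\le(2C_2)^K\iota\le\sqrt Z\,\iota\le\xi^{5/2}L^{-1/2}\le1/100.$$
By this bound and (18), all inequalities in (16) are strict. Hence $T'=T$.

**Step 4: trapping.** By (15), (20) and the choice of $T$, we have $z\ge3Z/4$ on $[T/2,T]$. By (17), there is a time in this interval at which $\sum_k\langle x_k,G_kx_k\rangle\le C\lambda_*Z^2/\xi^2$. At that time, (18) gives
$$V\le\lambda_*Z^2\big(\tfrac12+C\xi^{-2}+CM^{-2}\big)\le\lambda_*Z^2,$$
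once $\xi$ is fixed large enough. On the hyperplane $z=Z/2$ we have $f\ge2\lambda_*Z^2$. As $V$ is nonincreasing, $z$ remains above $Z/2$ at all later times, and there $f\ge\lambda_*Z^2/2$. ∎

#### 3.5.4 Proof of Proposition 4

Here $J_0=I$, $\alpha=1$ and $\operatorname{Lip}(J)=\epsilon:=1/(2R)$, which gives the first assertions. Suppose that the trajectory stays in $\mathbb B(\theta_0,R)$ on $[0,1]$. Put $x=a-\epsilon z^2/2$ and $w(t)=\int_0^te^{-2(t-t')}\dot z(t')\,dt'$. Since $v_0=(\kappa^2/2,-1/2)$, equations (2) and (5) give
$$\dot z=\tfrac12(1-e^{-2t})+\tfrac12(\epsilon\kappa^2x-1)z+w,\qquad \dot w=\dot z-2w,$$
$$\dot x\ge\tfrac12\kappa^2\big(e^{-2t}-(1+\epsilon^2z^2)x\big)-CR.$$
We have $\epsilon|z|\le1/2$ and $e^{-2}>1/8$. For large $\kappa$ it follows that $\dot x>0$ whenever $x=1/10$, so $x\ge1/10$ on $[0,1]$.

The linear system for $(z,w)$ then has nonnegative off-diagonal coefficients, a nonnegative source and zero initial data. Hence $z,w\ge0$. This gives $z(1/2)\ge1/(4e)$ and $\dot z\ge(4\log\kappa-\frac12)z$. Thus $z(1)\ge\kappa^2/(4e^{5/4})>R$, a contradiction. ∎

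## 4 Discrete Setting

We use momentum without friction, and reset it whenever the loss has dropped by ten percent.

> **Algorithm 1.** Input: $\theta_0$ and a step-size $s>0$. Set $p_0=0$ and $f_{\rm ref}=f(\theta_0)$. For $\tau=0,1,\dots$:
>
> 1. Set $q_\tau=\theta_\tau+p_\tau$ and $\theta_{\tau+1}=q_\tau-s\nabla f(q_\tau)$.
> 2. If $f(\theta_{\tau+1})\le0.9f_{\rm ref}$, set $p_{\tau+1}=0$ and $f_{\rm ref}=f(\theta_{\tau+1})$. Otherwise set $p_{\tau+1}=\theta_{\tau+1}-\theta_\tau$.

Between resets,
$$q_{\tau+1}=q_\tau+(q_\tau-q_{\tau-1})-s\big(\nabla f(q_\tau)-\nabla f(q_{\tau-1})\big)-s\nabla f(q_\tau).$$
This is an inertial step with Hessian damping of the form used in [6]. Its coefficients lie outside the range treated there, and resets replace backtracking. We make no claim about the rate of the algorithm of [6] itself.

### 4.1 Convergence result

**Theorem 11.** *Let $R$ be admissible, let $D>0$ satisfy (6), and let $s\le1/(9\|AJ_0\|^2)$.*

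*(i) If $d(y)\le D$, the iterates stay in $\mathbb B(\theta_0,5D)$ and converge to a global minimizer $\theta_\infty$. For $\tau\ge1$,*
$$f(\theta_\tau)\le\min\Big\{2f(\theta_0)\,e^{-\sigma\sqrt s\,\tau/400},\ \frac{CD^2}{s\tau^2}\Big\},\qquad \|\theta_\tau-\theta_\infty\|\le CD\,e^{-\sigma\sqrt s\,\tau/800}.$$

*(ii) If $d(\bar y)\le D$ and $\varepsilon\ne0$, the first index $\tau_\varepsilon$ with $\|Ag(\theta_\tau)-y\|\le8\|\varepsilon\|$ is at most $CD/(\sqrt s\,\|\varepsilon\|)$. The iterates stay in $\mathbb B(\theta_0,5D)$ up to that index.*

*(iii) Bound (7), with $v_0=0$, holds at every iterate in case (i), and up to $\tau_\varepsilon$ in case (ii).*

With the largest allowed step-size, the loss is divided by a factor $\mathcal F\ge2$ within $O(\kappa(J_0)\kappa(A)\log\mathcal F)$ iterations. This order is optimal for first-order methods even when $g$ is linear, in large dimension [16]. The iteration count that follows from [6] is quadratic in $1/\sigma$. Algorithm 1 does not need to know $\sigma$, $D$ or $R$. Theorem 3 concerns the flow only, and we do not know whether $\Lambda$ is necessary for Algorithm 1.

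### 4.2 Proofs

We use the notation of Section 3.5.1. We consider the iterates up to the first index, if any, at which $\|r\|\le8\nu$. If $\nu=0$, the algorithm is stationary after that index. A *run* is the sequence of steps between two resets.

**Step 1: energy during a run.** We prove by induction on the number of steps that the runs, the last one possibly unfinished, form a chain. A run of $T$ steps from $\vartheta$ is assigned
$$a=Tu,\qquad u=\sqrt s\,\|r(\vartheta)\|.$$
Write the current run as $z_0=\vartheta,z_1,\dots,z_T$, with $z_{-1}=z_0$. Put $p_k=z_k-z_{k-1}$, $q_k=z_k+p_k$ and $\nabla_k=\nabla f(q_k)$. Then $p_{k+1}=p_k-s\nabla_k$.

By the induction hypothesis and Lemma 8, $z_k\in\mathbb B(\theta_0,5D)$ for $k<T$, $\|h(\vartheta)\|\le5D$ and $(T-1)u\le10D$. Hence $u\le\frac87\sqrt s\,\|\Sigma\|\cdot5D\le2D$ and $a\le12D$. On $\mathcal B$ we have $\sqrt s\,\|\Sigma H\|\le1/2$, and so $\sqrt s\,\|r\|\le17D$. The Lipschitz constant of $\nabla f$ on $\mathcal B$ is therefore at most $1/(4s)+CD/(Rs)\le1/s$.

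Let $E_k=f(z_k)+\|p_k\|^2/(2s)$, so that $E_0=u^2/(2s)$. We show that
$$E_k\le(1+ku/R)E_0\le1.01E_0\qquad(0\le k\le T).\tag{22}$$
Suppose that (22) holds for some $k<T$. No reset has occurred, so $f(z_k)\ge0.9E_0$ and $\|p_k\|\le u/3$. Then $q_k\in\mathcal B$ and $\|r(q_k)-r(z_k)\|\le\|r(\vartheta)\|/6$. It follows that
$$\varpi_k:=\frac{\|r(q_k)\|}{\|r(\vartheta)\|}\in\Big[\frac34,\frac54\Big],\qquad s\|\nabla_k\|\le\frac{\varpi_ku}2,\qquad \|p_{k+1}\|\le u.\tag{23}$$
In particular $z_{k+1}\in\mathcal B$. The right side of (8) is at least $f(\theta)-f(\zeta)$. With the descent lemma, this gives
$$f(z_{k+1})\le f(q_k)-\tfrac s2\|\nabla_k\|^2\le f(z_k)+\langle\nabla_k,\ p_k-\rho_{z_k}(q_k)\rangle-\tfrac s2\|\nabla_k\|^2.$$
By Lemma 6(i), $E_{k+1}\le E_k+\|\nabla_k\|\|p_k\|^2/(2R)\le E_k+uE_0/R$. This proves (22). Property (S1) follows from (22) and (23).

**Step 2: a run is a stage.** For a Lipschitz field $F$ on $\mathcal B$, summation by parts gives
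$$-s\sum_{k=0}^{T-1}(T-k)\langle\nabla_k,F(q_k)\rangle=\sum_{k=1}^T\langle p_k,F(q_{k-1})\rangle-\sum_{k=1}^{T-1}(T-k)\langle p_k,F(q_k)-F(q_{k-1})\rangle.$$
Since $\|q_{k-1}-\vartheta\|\le ku$ and $\|q_k-q_{k-1}\|\le3u$, we obtain
$$\Big|s\sum_{k=0}^{T-1}(T-k)\langle\nabla_k,F(q_k)\rangle+\langle F(\vartheta),z_T-\vartheta\rangle\Big|\le2\operatorname{Lip}(F)\,a^2.\tag{24}$$
For $\zeta\in\mathcal B$, the numbers $\Phi_k=\frac12\|z_k-\zeta\|^2$ satisfy
$$\Phi_{k+1}-2\Phi_k+\Phi_{k-1}=-s\langle\nabla_k,q_k-\zeta\rangle+\tfrac{s^2}2\|\nabla_k\|^2+\|p_k\|^2.$$
Multiply by $T-k$ and sum over $0\le k<T$. The left side becomes $\Phi_T-\Phi_0$. Using (8), and (24) with $F=\rho_\zeta$, we find
$$\Big|\mathcal G(\zeta)-\sum_{k=0}^{T-1}(T-k)\,b_k\Big|\le2\delta a^2,$$
where
$$b_k=s\langle r(q_k),r(q_k)-r(\zeta)\rangle-\tfrac{s^2}2\|\nabla_k\|^2-\|p_k\|^2.$$
By (23), $b_k\le5u^2$ in the situation of (S2). In the situation of (S3),
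$$b_k\ge u^2\big(\tfrac78\varpi_k^2-\tfrac14\varpi_k-\tfrac19\big)\ge u^2/6.$$
The weights $T-k$ add up to a number in $[T^2/2,T^2]$. Hence (S2) and (S3) hold, and the induction is complete. Lemma 8(i) now confines the iterates to $\mathbb B(\theta_0,5D)$.

**Step 3: rates.** By Lemma 8(ii), a run from $\vartheta$ has at most
$$\min\Big\{\frac{40}{\sigma\sqrt s},\ \frac{10D}{\sqrt s\,\|r(\vartheta)\|}\Big\}$$
steps. Let $\varrho_\tau$ be the value of $\|r\|$ at the start of the run that produces $\theta_\tau$. Each completed run multiplies this value by at most $\sqrt{0.9}$. The two bounds on the run lengths give, for $1\le\tau\le\tau'$,
$$\varrho_{\tau'}\le0.9^{-1/2}\varrho_\tau\,e^{-\sigma\sqrt s(\tau'-\tau)/800},\qquad \tau\le\frac{CD}{\sqrt s\,\varrho_\tau}.\tag{25}$$
By (22), $f(\theta_\tau)\le1.01\varrho_\tau^2/2$. Since $\varrho_1^2=2f(\theta_0)$, the loss bounds in (i) follow. Claim (ii) follows from $\varrho_\tau>8\nu$.

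In case (i), Lemma 8(ii) shows that the length travelled after $\theta_\tau$ is at most $C\varrho_\tau/\sigma$, so the iterates converge. At $\tau_1=\lceil1/(\sigma\sqrt s)\rceil$, the second bound in (25) gives $\varrho_{\tau_1}\le C\sigma D$. The first bound then gives the stated rate for $\tau\ge\tau_1$. For smaller $\tau$, it follows from $\|\theta_\tau-\theta_\infty\|\le10D$.

**Step 4: recovery.** Let $e\in\ker W^\top$ be a unit vector, and apply (24) to $F_e-e$. The sum vanishes by Lemma 6(iii). Thus every run satisfies $|\langle F_e(\vartheta_j)-e,\Delta_j\rangle|\le14a_j^2/R$. Summing and using Lemma 8 gives (14) with $v_0=0$. Bound (7) follows as in Section 3.5.2. ∎
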